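# The Optimal Time of Asynchronous Decentralized Algorithms for Wasserstein Barycenter Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Qian and Xie proposed an asynchronous algorithm for the entropy regularized Wasserstein Barycenter Problem (WBP), so that nodes need not wait for the slowest edge. We determine how much time asynchrony can save. On every network with at least three nodes, we construct barycenter instances on which the $\ell_1$ error at any time $T$ beyond the diameter is $\tilde\Omega(\min\{1,\bar d/(\beta T)\})$. Here $\beta$ is the regularization parameter and $\bar d$ is the *average* shortest-path latency between two nodes. The bound holds for weak regularization and polynomially large supports. It covers all deterministic algorithms with a given budget of exact dual gradients, and all randomized algorithms that treat the support points symmetrically. A new asynchronous algorithm matches it up to logarithms. Thus the optimal rate for WBP is set by the average latency, which can be far smaller than the slowest edge or the diameter.

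## 1 Introduction

We study the time that a network of $m$ nodes needs to solve
$$
\min_{\nu}\ \frac1m\sum_{i=1}^m \mathcal W_\beta(\mu_i,\nu), \tag{1}
$$
where node $i$ holds the measure $\mu_i$, $\mathcal W_\beta$ is the entropy regularized transport cost, and $\nu$ ranges over the distributions on $n$ fixed points.

Distributed methods for (1) usually work with dual gradients [Staib et al., 2017; Dvurechensky et al., 2018]. To avoid synchronization, Zhang, Qian and Xie [2023] derived the algorithm A²DWB from an accelerated block coordinate method with staleness $\tau$. They showed that the latter reaches dual accuracy $\epsilon$ in $O(m\tau\sqrt{L/\epsilon})$ iterations, where $L$ is the dual smoothness constant. The hidden factor contains the Euclidean distance to a dual solution, which can grow like $\sqrt n$. Their case for optimality is a comparison with general smooth optimization, and their evidence for a saving in time is experimental.

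The known lower bounds also concern general function classes. Arjevani and Shamir [2015] and Scaman et al. [2017; 2018] split a chain-shaped function between two distant groups of nodes. Rogozin et al. [2021] prove lower bounds for Euclidean saddle point problems and apply their algorithm to WBP. With unequal latencies, the bounds of Even et al. [2021] and the heterogeneous bound of Tyurin and Richtárik [2024] multiply the iteration count by the latency diameter. Tyurin [2026] treats bandwidth limits.

These results do not settle the complexity of WBP. Its dual functions are averages of log-sum-exp functions. This class is not closed under rotations, and its gradients have no zero coordinates, so the usual ways of hiding a chain are unavailable. Moreover, the diameter turns out to be the wrong answer. Our contributions are the following.

- We prove a lower bound on every network, using actual barycenter instances with squared Euclidean cost (Theorem 1). Messages may have any size and content. We know of no earlier time lower bound of this kind for decentralized WBP.
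- We give an asynchronous algorithm that matches the bound up to logarithms (Theorem 2). Each node works at its own rate, and the error depends on $n$ only through logarithms.

Both results concern exact gradients. They address the iteration term of Zhang et al. and not their sampling term.

## 2 Notation and Preliminaries

We write $x^{[l]}$ for a coordinate of $x$, $e_l$ for a basis vector, $\mathbf 1$ for the all-ones vector, and $S_1(n)$ for the probability simplex, with $n\ge2$. Products, powers, $\exp$ and $\log$ of vectors are taken coordinatewise. Let $\operatorname{osc}(x)=\max_l x^{[l]}-\min_l x^{[l]}$ and $H^2(p,q)=\|\sqrt p-\sqrt q\|_2^2$. We use the standard inequalities $H^2(p,q)\le \mathrm{KL}(p|q)$ and $\frac12\|p-q\|_1^2\le \mathrm{KL}(p|q)$.

### 2.1 Decentralized Wasserstein Barycenter

Let $c_l(y)$ be the cost between $y$ and the support point $z_l$. We scale the costs so that they vary over $l$ by at most $1$ for each $y$. Adding a function of $y$ to all costs changes neither the barycenter nor the dual gradients, so we may assume $0\le c_l\le1$. Define
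$$
f_i(\eta)=\beta\,\mathbb E_{y\sim\mu_i}\log\sum_l e^{(\eta^{[l]}-c_l(y))/\beta},\qquad
\mathcal W_i(p)=\sup_\eta\{\langle\eta,p\rangle-f_i(\eta)\}.
$$
Up to a constant, the objective in (1) is $F=\frac1m\sum_i\mathcal W_i$ on $S_1(n)$. The dual problem minimizes $\frac1m\sum_i f_i(\eta_i)$ subject to $\sum_i\eta_i=0$. We denote its optimality gap by $G(\eta)$.

The next lemma collects the duality facts we need. The proofs of all lemmas and theorems are in the appendix.

**Lemma 1.** *$F$ has a unique minimizer $p^*$, and the following hold.*

*(a) $F(p)-F(p^*)\ge\beta\,\mathrm{KL}(p|p^*)$.*

*(b) If $\sum_i\eta_i=0$, then $G(\eta)\ge\frac\beta m\sum_i\mathrm{KL}(p^*|\nabla f_i(\eta_i))$.*

*(c) Suppose also that $p^\circ\in S_1(n)$, and that $\operatorname{osc}(\eta_i)\le1$ and $\|\nabla f_i(\eta_i)-p^\circ\|_1\le\xi$ for all $i$. Then $\|p^*-p^\circ\|_1\le\xi+\sqrt{3\xi/\beta}$.*

*(d) If $0<\xi<1$ and $R=1+\beta\log(n/\xi)$, then restricting the supremum in $\mathcal W_i$ to $[-R,0]^n$ lowers it by at most $\beta\xi$.*

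### 2.2 A General Model of Asynchronous Algorithms

The network is connected and undirected, and each edge has a positive latency. Let $d_{ij}$ be the shortest-path latency, $D=\max d_{ij}$, and
$$
\bar d=\frac1{m^2}\sum_{i,j}d_{ij},\qquad \kappa=\kappa(T)=\frac1{m^2}\sum_{i,j}\min\Big\{\frac{d_{ij}}T,1\Big\}.
$$
Then $0<\kappa<1$, and $\kappa=\bar d/T$ when $T\ge D$.

Node $i$ accesses $\mu_i$ through the oracle $\eta\mapsto\nabla f_i(\eta)$. The nodes know the network and share a clock. Local computation takes no time, and messages are unrestricted. At time $T$, node $i$ outputs $\hat p_i\in S_1(n)$. We consider two classes of algorithms.

- A **$Q$-deterministic** algorithm is any deterministic algorithm in which each node makes at most $Q$ oracle calls.
- A **symmetric** algorithm may be randomized and may make any finite number of calls. It obeys one rule: if coordinates $l$ and $l'$ are equal in every oracle answer that can have reached a node, then they are equal in that node's next query or output.

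The second class contains every method that starts from constant vectors and uses linear combinations, normalizations, and functions applied identically to each coordinate. With exact gradients, it includes A²DWB under any activation schedule, the method of Dvurechensky et al. [2018], and iterative Bregman projections [Benamou et al., 2015].

## 3 Lower Bound and Convergence Analyses

We first give the lower bound and then an algorithm that attains it.

### 3.1 Lower Bound on Every Network

The hard instance needs two groups of nodes that are both large and far apart. The region growing argument of Leighton and Rao [1999] provides them.

**Lemma 2.** *If $m\ge3$, there are node sets $\mathcal A,\mathcal B$ of equal size $\rho m\le m/3$, at distance at least $r$ with $0<r\le T$, such that*
$$
\frac{\rho r}T\ge\kappa_0:=\frac{\kappa}{64\log_2m}.
$$

Our main result is the following.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Take any network with $m\ge3$, any $T>0$ and any $Q\ge1$, and suppose that*
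$$
n\ge \frac{C_0\,mQ\log^3m}{\beta\kappa^3},\qquad \beta\le\frac1{16\log n}. \tag{2}
$$
*For every $Q$-deterministic algorithm there is an instance on which every node has*
$$
\|\hat p_i-p^*\|_1\ \ge\ c_0\min\Big\{1,\frac{\kappa}{\beta\log m}\Big\}. \tag{3}
$$
*If (2) holds with $Q=1$, then a single instance gives (3) for all symmetric algorithms and all outcomes of their random choices. The instances consist of finitely supported measures on $\mathbb R^n$ with the cost $\frac12\|z-y\|_2^2$.*

*Sketch of Proof.* The full proof in the appendix has five steps.

- **Step 1:** Divide the support into $K\asymp T/r$ layers. Nodes in $\mathcal A$ fix the total masses of layers $(1,2),(3,4),\dots$, and nodes in $\mathcal B$ fix those of $(2,3),(4,5),\dots$. The other nodes cap the mass of each point.
- **Step 2:** A small imbalance at the two ends makes the barycenter alternate between heavy and light layers.
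- **Step 3:** Against a deterministic algorithm, choose the layers from the outside in, so that all earlier queries are exactly balanced across the remaining layers. This splits a few points between layers. The caps prevent these points from acting as shortcuts.
- **Step 4:** Against a symmetric algorithm, the queries are balanced automatically.
- **Step 5:** At time $T$ the outputs are still balanced on the inner half of the layers, so they miss the alternation.

**Remark 1.** The alternation between two groups comes from Arjevani and Shamir [2015] and Scaman et al. [2017], and resisting oracles come from Nemirovski and Yudin [1983]. We bound the number of split points by a vertex argument, as in Beck and Fiala [1981]. The new ingredients are the realization of the chain by transport constraints, the exact balancing that replaces rotations, and the caps.

**Corollary 1.** *On the instances of Theorem 1,*
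$$
F(\hat p_i)-F(p^*)\ge\frac{c_0^2}2\min\Big\{\beta,\frac{\kappa^2}{\beta\log^2m}\Big\}.
$$
*Under (2), the same worst-case bound holds for $G(\eta)$ if a symmetric or $(Q-1)$-deterministic algorithm outputs dual variables with $\sum_i\eta_i=0$.*

*Proof.* Combine (3) with Lemma 1(a). For the dual gap, apply Theorem 1 to the outputs $\hat p_i=\nabla f_i(\eta_i)$ and use Lemma 1(b). ∎

For example, measure time in iterations and let each hop take $\tau$ iterations. For $T\ge D$, the dual gap is then $\tilde\Omega(\min\{\beta,\tau^2\bar h^2/(\beta T^2)\})$, where $\bar h$ is the average hop distance. Hence no guarantee for these algorithms that is uniform in $n$ can improve the dependence $\tau/\sqrt\epsilon$.

### 3.2 A Matching Asynchronous Algorithm

Assume $\beta\le1$, and set
$$
\xi=\kappa^2,\quad R=1+\beta\log\frac n\xi,\quad \Lambda=2+\log\frac n\xi,\quad S=\Big\lceil\log_2\frac1\xi\Big\rceil,
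$$
$$
\alpha=\max\Big\{43R,\frac{\beta}{64\Lambda S\kappa}\Big\},\qquad\gamma=\frac{43}\alpha .
$$
Choose a root $o$ that minimizes $\sum_i\min\{d_{oi},T\}$. It exchanges messages with the other nodes along shortest paths, as in Tyurin and Richtárik [2024].

A *channel* of node $i$ is a sequence of positive vectors $q_0,q_1,\ldots\in S_1(n)$, produced by the root, together with replies $\eta_t$. We set $\eta_{-1}=\eta_0=0$. For $t\ge1$, the reply $\eta_t$ maximizes
$$
\Psi_t(\eta)=\langle\eta,q_1+\dots+q_t\rangle-tf_i(\eta)-\frac\gamma2\langle q_t,\eta^2\rangle \tag{4}
$$
over $[-R,0]^n$, up to an additive error $\xi$. From the replies the root forms
$$
g_t=2\eta_{t-1}-\eta_{t-2}+\frac\gamma2(\eta_{t-1}^2-\eta_{t-2}^2).
$$
Each node has two channels, so that one is in use while the messages of the other are in transit.

> **Algorithm 1** Multirate Decentralized Wasserstein Barycenter algorithm
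>
> **Input:** the time $T$, the vector $\hat p=\mathbf 1/n$, and $k_i=\max\{1,\lfloor T/(8S(d_{oi}+\kappa T))\rfloor\}$.
>
> Run $S$ stages, each of duration $T/(2S)$, as follows.
>
> 1. For each node $i$, cut the stage into $2k_i$ equal slots and assign them alternately to two new channels. Every channel starts from $q_0=(1-\xi)\hat p+\xi\mathbf 1/n$.
> 2. During the $t$-th slot of a channel of node $i$, the root sets $q^i=q_{t-1}$ and $g^i=g_t$. At all times it maintains $p\in S_1(n)$ with
> $$p\propto\exp\Big(\frac1m\sum_i\big(\log q^i-g^i/\alpha\big)\Big).$$
> 3. When that slot ends, let $q_t$ be the time average of $p$ over the slot. If $t<k_i$, the root sends $q_t$ to node $i$, which returns $\eta_t$.
> 4. When the stage ends, replace $\hat p$ by the time average of $p$ over the stage.
>
> **Output:** The root broadcasts $\hat p$ at time $T/2$. Any node not reached by time $T$ outputs $\mathbf 1/n$.

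The analysis rests on an inequality for a single channel. It holds however the rest of the network produces the $q_t$.

**Lemma 3.** *For any channel of node $i$, any $k\ge1$ and any $p\in S_1(n)$, the average $\bar q=\frac1k\sum_{t=1}^kq_t$ satisfies*
$$
k\big(\mathcal W_i(\bar q)-\mathcal W_i(p)\big)\le\sum_{t=1}^k\big[\langle g_t,q_t-p\rangle+\alpha\mathrm{KL}(q_t|q_{t-1})\big]+\alpha\mathrm{KL}(p|q_k)+\frac{23R^2}\alpha+4k\xi .
$$

**Theorem 2.** *Let $\beta\le1$. Algorithm 1 is symmetric, and it is $Q_0$-deterministic with $Q_0=O(\Lambda^3/(\beta\kappa^4))$. On every network and every instance,*
$$
F(\hat p)-F(p^*)=O\Big(\frac{\Lambda^6\kappa^2}\beta\Big),\qquad \frac1m\sum_i\|\hat p_i-p^*\|_1=O\Big(\frac{\Lambda^3\kappa}\beta\Big).
$$
*If $T\ge2D$, every node outputs $\hat p$.*

**Remark 2.** The weighted square in (4) is adapted from the area-convex regularizer of Sherman [2017]. Jambulapati et al. [2019] applied it to transport, and Dvinskikh and Tiapkin [2021] applied it to barycenters on one machine. The extrapolation in $g_t$ follows optimistic mirror descent [Rakhlin and Sridharan, 2013], and the geometric mean follows Benamou et al. [2015]. Lemma 3 allows these tools to run at a different rate on each channel.

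**Corollary 2.** *Suppose that $m\ge3$ and that (2) holds with $Q\ge Q_0$. In both classes of algorithms, the optimal worst-case value of $\frac1m\sum_i\|\hat p_i-p^*\|_1$ is*
$$
\tilde\Theta\big(\min\{1,\kappa(T)/\beta\}\big),
$$
*where the tilde hides powers of $\log(mn/\kappa)$.*

Since $Q_0$ is polylogarithmic in $n$, these hypotheses hold for a suitable $n$ polynomial in $m/(\beta\kappa)$ whenever $\beta\log(m/\kappa)$ is below a small absolute constant.

## 4 Examples

We evaluate the bound on three of the topologies used by Zhang et al., and on a network with one straggler. Edges have latency $1$ unless stated otherwise. The ratio $\chi$ of the largest to the smallest nonzero Laplacian eigenvalue governs the usual bounds for gossip methods.

| Network | $\sqrt\chi$ | Diameter $D$ | Optimal factor $\bar d$ |
|---|---|---|---|
| Complete | $1$ | $1$ | $\approx1$ |
| Cycle | $\approx m/\pi$ | $\lfloor m/2\rfloor$ | $\approx m/4$ |
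| Star | $\sqrt m$ | $2$ | $\approx2$ |
| Star with one edge of latency $m$ | $\sqrt m$ | $m+1$ | $\approx4$ |

A synchronous algorithm that waits for the slowest edge in every round effectively runs on a network whose latencies all equal the largest one, $\tau_{\max}$. Apply Corollary 2 to both networks. At high accuracy, the speedup of the best asynchronous algorithm over the best synchronous one is
$$
\tilde\Theta\big(\tau_{\max}\bar h/\bar d\big).
$$
In the last row this speedup is $\tilde\Theta(m)$, even though no route avoids the slow edge.

## 5 Conclusion

For weak regularization and large supports, the optimal $\ell_1$ error for decentralized WBP at time $T\ge D$ is $\min\{1,\bar d/(\beta T)\}$, up to logarithms. Asynchrony can therefore reduce the cost of communication to the average latency, and no further. We leave open the logarithmic factors, supports of fixed size, and randomized algorithms that are not symmetric.

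## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- F. Bach. Duality between subgradient and conditional gradient methods. *SIAM J. Optim.*, 2015.
- J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.
- J.-D. Benamou, G. Carlier, M. Cuturi, L. Nenna and G. Peyré. Iterative Bregman projections for regularized transportation problems. *SIAM J. Sci. Comput.*, 2015.
- L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 1998.
- D. Dvinskikh and D. Tiapkin. Improved complexity bounds in Wasserstein barycenter problem. AISTATS, 2021.
- P. Dvurechensky, D. Dvinskikh, A. Gasnikov, C. Uribe and A. Nedić. Decentralize and randomize: faster algorithm for Wasserstein barycenters. NeurIPS, 2018.
- M. Even, H. Hendrikx and L. Massoulié. Asynchronous speedup in decentralized optimization. arXiv:2106.03585, 2021.
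- A. Jambulapati, A. Sidford and K. Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. NeurIPS, 2019.
- T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 1999.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS, 2013.
- A. Rogozin, A. Beznosikov, D. Dvinskikh, D. Kovalev, P. Dvurechensky and A. Gasnikov. Decentralized distributed optimization for saddle point problems. arXiv:2102.07758, 2021.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. NeurIPS, 2018.
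- J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC, 2017.
- M. Staib, S. Claici, J. Solomon and S. Jegelka. Parallel streaming Wasserstein barycenters. NeurIPS, 2017.
- A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
- A. Tyurin and P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.
- C. Zhang, H. Qian and J. Xie. An asynchronous decentralized algorithm for Wasserstein barycenter problem. arXiv:2304.11653, 2023.

## Appendix

### A.1 Proof of Lemma 1

Jensen's inequality gives $f_i(\eta+s)\le f_i(\eta)+\beta\log\langle\nabla f_i(\eta),e^{s/\beta}\rangle$. Take $s=\beta\log(p'/\nabla f_i(\eta))$ for a positive $p'\in S_1(n)$, and let $p'\to p$. This yields
$$
\mathcal W_i(p)\ge\langle\eta,p\rangle-f_i(\eta)+\beta\,\mathrm{KL}(p|\nabla f_i(\eta)). \tag{5}
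$$

Since $f_i(\eta)\ge\max_l\eta^{[l]}-1$, the sum $\sum_if_i(\eta_i)$ has a minimizer $\eta^*$ on the subspace where $\sum_i\eta_i=0$ and every $\langle\mathbf 1,\eta_i\rangle=0$. The gradients $\nabla f_i(\eta_i^*)$ differ by multiples of $\mathbf 1$ and lie in $S_1(n)$, so they are equal. Call their common value $p^*$. Then $\mathcal W_i(p^*)=\langle\eta_i^*,p^*\rangle-f_i(\eta_i^*)$.

Averaging (5) at $\eta_i^*$ proves (a), and shows that $p^*$ is the unique minimizer. Averaging (5) at $\eta_i$ with $p=p^*$ shows that $\eta^*$ is dual optimal and proves (b).

For (c), the formula for $\nabla f_i$ and the bounds $0\le c_l\le1$ show that $h_i=\eta_i^*-\beta\log p^*$ has oscillation at most $1$. Since $\eta_i^*=h_i-\frac1m\sum_jh_j$, we get $\operatorname{osc}(\eta_i^*)\le2$. By convexity and $\sum_i(\eta_i-\eta_i^*)=0$,
$$
G(\eta)\le\frac1m\sum_i\langle\nabla f_i(\eta_i)-p^\circ,\eta_i-\eta_i^*\rangle\le\frac{3\xi}2 .
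$$
By (b), some $i$ has $\|p^*-\nabla f_i(\eta_i)\|_1^2\le3\xi/\beta$, which proves (c).

For (d), shift any $\eta$ so that its largest coordinate is $0$. This leaves $\langle\eta,p\rangle-f_i(\eta)$ unchanged. Now raise all coordinates below $-R$ to $-R$. The term $\langle\eta,p\rangle$ does not decrease. The sum inside $f_i$ was at least $e^{-1/\beta}$ and grows by at most $ne^{-R/\beta}=\xi e^{-1/\beta}$. Hence $f_i$ grows by at most $\beta\xi$. ∎

### A.2 Proof of Lemma 2

Use the metric $\min\{d_{ij}/T,1\}$, whose average is $\kappa$. It suffices to find two sets whose distance, multiplied by the smaller of their sizes, is at least $2\kappa_0m$. Indeed, $\lfloor m/2\rfloor\le2\lfloor m/3\rfloor$, so shrinking them to a common size of at most $m/3$ loses at most a factor of $2$.

Suppose first that some ball $U$ of radius $\kappa/4$ contains at least $m/4$ nodes. By the triangle inequality, the average distance to $U$ is at least $\kappa/4$. Order these distances as $r_1\ge\dots\ge r_m$. Since $\sum_{k\le m}1/k\le2\log_2m$, some $k$ has $kr_k\ge m\kappa/(8\log_2m)$. Take $U$ and the $k$ farthest nodes, and note that $\min\{|U|,k\}\ge k/4$.

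Otherwise, put $a=\kappa/(4\log_2m)$. Pick a remaining node, and let $U_j$ be the set of remaining nodes within distance $ja$ of it. The first $j\ge0$ with $|U_{j+1}|\le2|U_j|$ satisfies $j\le\log_2m$. Keep $U_j$ as a cluster, delete $U_{j+1}$, and repeat until no node remains.

The clusters are more than $a$ apart. Each has fewer than $m/4$ nodes, and together they have at least $m/2$. They can therefore be grouped into two sets of size at least $m/8$. ∎

### A.3 Proof of Theorem 1

**Step 1: The instances.** Take $\mathcal A,\mathcal B,\rho,r,\kappa_0$ from Lemma 2, and let $\mathcal C$ be the set of remaining nodes. Put
$$
K=4(\lfloor T/r\rfloor+1),\qquad \delta=\min\Big\{\frac12,\frac{\kappa_0}{192\beta}\Big\},\qquad\lambda=\beta\log\frac{1+\delta}{1-\delta}.
$$
Then $K\le8T/r\le8\rho/\kappa_0$ and $\lambda\le3\beta\delta\le\rho/(8K)$.

Index the support by $0,1,\dots,N$, where $N=n-1$. Let $b=K(mQ+m+1)$, so that $b\le9mQ/\kappa_0$. Since $\delta\ge\kappa_0/192$, condition (2) with $C_0$ large gives
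$$
N>Kb,\qquad \zeta:=ne^{-1/(8\beta)}\le\frac1n,\qquad \xi_0:=2\zeta+\frac{4b}N\le\frac{\beta\delta^2}{1000}. \tag{6}
$$

A *layering* is a list $x=(x_1,\dots,x_K)$ of nonnegative vectors with $\sum_jx_j=\mathbf 1-e_0$ and $\langle x_j,\mathbf 1\rangle=N/K$. A point $l$ is *split* if $0<x_j^{[l]}<1$ for some $j$.

Let $\theta=e^{-1/\beta}$. For $a\in[0,1]^n$, "the atom $a$" means a point with costs
$$
c_l=-\beta\log\big(\theta+(1-\theta)a^{[l]}\big)\in[0,1].
$$
These costs are squared Euclidean. Indeed, with $z_l=e_l$ and $y^{[l]}=1-c_l$, we have $\frac12\|z_l-y\|_2^2=c_l+\frac12(\|y\|_2^2-1)$, and the last term does not depend on $l$.

At a query $\eta$ with $w=e^{\eta/\beta}$, the atom contributes its mass times
$$
\frac{(\theta\mathbf 1+(1-\theta)a)\,w}{\langle\theta\mathbf 1+(1-\theta)a,\,w\rangle} \tag{7}
$$
to the gradient. A layering defines the following probability measures.

- A node in $\mathcal A$ has the atom $e_0$ with mass $\frac12$, and the atoms $x_j+x_{j+1}$ for odd $j$, each with mass $\frac1K$.
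- A node in $\mathcal B$ has the atom $e_0$ with mass $\frac12$, and the atoms $x_j+x_{j+1}$ for even $j<K$, each with mass $\frac1K$. It also has $x_1$ with mass $\frac{1+\delta}{2K}$ and $x_K$ with mass $\frac{1-\delta}{2K}$.
- A node in $\mathcal C$ has the atoms $e_0+e_l$ for $1\le l\le N$, each with mass $\frac1N$. This measure does not depend on $x$.

**Step 2: The barycenter.** Suppose that at most $b$ points are split. Let $\sigma=\sum_j(-1)^{j+1}x_j$, and define $p^\circ\in S_1(n)$ by
$$
p^{\circ[0]}=\frac12,\qquad p^{\circ[l]}=\frac{1+\delta\sigma^{[l]}}{2N}\quad(l\ge1).
$$
We show that $p^*$ is close to $p^\circ$ by constructing dual variables for Lemma 1(c).

Let $M=(1-2\rho)/\rho\ge1$ and $u_1=0$. Put $u_{j+1}=u_j-\lambda$ for odd $j$, and $u_{j+1}=u_j-(2M+1)\lambda$ for even $j$. Put $v_j=-u_j-(-1)^{j+1}M\lambda$. Then $v_{j+1}-v_j=\lambda$ for even $j$. Summing the increments gives
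$$
|u_j|,\ |v_j|\le K(M+1)\lambda\le\frac18 .
$$
Define the coordinates of $\eta_i$ by the following table.

| | Point $0$ | Unsplit point of layer $j$ | Split point |
|---|---|---|---|
| $i\in\mathcal A$ | $0$ | $u_j$ | $-1/4$ |
| $i\in\mathcal B$ | $0$ | $v_j$ | $-1/4$ |
| $i\in\mathcal C$ | $0$ | $(-1)^{j+1}\lambda$ | $1/(2M)$ |

Then $\sum_i\eta_i=0$ and $\operatorname{osc}(\eta_i)\le1$. Call the unsplit points with $a^{[l]}=1$ the *core* of the atom $a$. Since $N>Kb$, every core is nonempty.

Consider an atom of $\mathcal A$ or $\mathcal B$. The numerator in (7) is at least $e^{-1/(8\beta)}$ at each core point and at most $e^{-1/(4\beta)}$ at every other point. So a fraction at least $1-\zeta$ of the atom's mass goes to its core.

Within the core of $x_j+x_{j+1}$, this mass is divided in proportion to $1+\delta\sigma^{[l]}$, and these numbers sum to at most $2N/K$. Within the core of $x_1$ or $x_K$, it is divided equally among at most $N/K$ points. Hence
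$$
\nabla f_i(\eta_i)^{[l]}\ge(1-\zeta)\,p^{\circ[l]} \tag{8}
$$
at every unsplit point $l$, including $l=0$.

Now consider an atom $e_0+e_l$ of $\mathcal C$ with $l$ unsplit. The numerator is $1$ at point $0$ and at most $e^{-1/(2\beta)}$ outside the core. The core mass is divided between $l$ and $0$ in the ratio $(1+\delta\sigma^{[l]}):(1-\delta\sigma^{[l]})$. Thus (8) holds for unsplit $l\ge1$, and it holds for $l=0$ with an extra loss of at most $b/N$.

The split points carry at most $b/N$ of the mass of $p^\circ$. So for every node, the positive part of $p^\circ-\nabla f_i(\eta_i)$ has sum at most $\zeta+2b/N$. Both vectors lie in $S_1(n)$, so their $\ell_1$ distance is at most $\xi_0$. Lemma 1(c) and (6) give
$$
\|p^*-p^\circ\|_1\le0.06\,\delta. \tag{9}
$$

**Step 3: Deterministic algorithms.** For $0\le s\le K/4$, let $J_s=\{s+1,\dots,K-s\}$. Call a vector $w$ *$s$-balanced* if $\langle x_j,w\rangle$ is the same for all $j\in J_s$. Let $x^{(s)}$ be the layering obtained by replacing each layer in $J_s$ by the average of those layers. It is determined by the layers outside $J_s$. Let $\mathcal P_s=\mathcal A$ for even $s$ and $\mathcal P_s=\mathcal B$ for odd $s$.

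*Claim. If $i\in\mathcal P_s$ and $e^{\eta/\beta}$ is $s$-balanced, then $\nabla f_i(\eta)$ is the same for $x$ and for $x^{(s)}$.*

To see this, note that the atoms of node $i$ that involve $J_s$ partition $J_s$ into pairs, and all have mass $1/K$. Their denominators in (7) have one common value under both layerings. The sum of their numerators depends on $x$ only through $\sum_{j\in J_s}x_j$. The other atoms are unchanged, which proves the claim.

We now construct $x$ while running the algorithm. Keep a list of vectors, initially containing only $\mathbf 1$. Suppose that $k$ layers remain to be chosen, and let $z$ be $\mathbf 1-e_0$ minus the sum of the chosen layers. To *select* a layer, take a vertex of
$$
\{a:\ 0\le a\le z,\ \ \langle a,w\rangle=\langle z,w\rangle/k\ \text{ for all listed }w\}. \tag{10}
$$
This polytope is nonempty because it contains $z/k$. A selection leaves $\langle z,w\rangle/k$ unchanged for each listed $w$. Therefore a listed vector has the same inner product with all layers selected after it was listed. The constraint for $w=\mathbf 1$ forces the last layer to equal $z$, so the result is a layering.

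Put $t_s=(s+1)r$ and $t_{-2}=t_{-1}=0$. For $s=0,1,\dots,K/4$, do the following. At the start of round $s$, exactly the layers outside $J_s$ have been selected.

1. Answer the queries made by $\mathcal P_s$ during $[t_{s-2},t_s)$ according to $x^{(s)}$. Add $e^{\eta/\beta}$ to the list for each such query $\eta$.
2. If $s<K/4$, select $x_{s+1}$ and $x_{K-s}$.

The queries in item 1 are well defined. The other group's answers before $t_{s-1}=t_s-r$ are already fixed, and its later answers cannot reach $\mathcal P_s$ before $t_s$. The oracles of $\mathcal C$ are fixed throughout.

After the last round, all answers before time $t_{K/4-1}=Kr/4>T$ are fixed, and hence so are the outputs. Add all $m$ outputs to the list and select the remaining layers.

For the final layering, each vector listed in round $s$ is $s$-balanced. By the claim, every answer given was the true answer. The algorithm is deterministic, so the simulated run is its actual run on this instance. All its outputs are $K/4$-balanced.

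The list never has more than $mQ+m+1$ vectors. A vertex of (10) thus has at most that many coordinates with $0<a^{[l]}<z^{[l]}$. A point for which this never happens is unsplit. Hence at most $b$ points are split, and Step 2 applies.

**Step 4: Symmetric algorithms.** Give each layer $\lfloor N/K\rfloor$ whole points, and divide each leftover point equally among all layers. Fewer than $K\le b$ points are split. Let $U_s$ be the set of unsplit points in the layers of $J_s$. Any vector that is constant on $U_s$ is $s$-balanced.

A node in $\mathcal P_s\cup\mathcal C$ answers a query that is constant on $U_s$ with a vector that is constant on $U_s$. For $\mathcal C$ this follows from symmetry. For $\mathcal P_s$ it follows from the claim, because $x^{(s)}$ treats all points of $U_s$ alike.

Fix the algorithm's random choices. We show by induction on $s$ that all answers received by $\mathcal P_s$ before $t_s$ are constant on $U_s$. Any call of the other group that can influence them occurs before $t_{s-1}$. There is no such call if $s=0$, and otherwise its answer is constant on $U_{s-1}\supseteq U_s$. All other calls that can influence them belong to $\mathcal P_s\cup\mathcal C$. Taking these in chronological order, the symmetry rule and the preceding paragraph show that each query and each answer is constant on $U_s$.

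It follows that all answers received by $\mathcal A\cup\mathcal B$ up to time $T$ are constant on $U_{K/4}$. The same chronological argument extends this to $\mathcal C$ and to all outputs. So the outputs are again $K/4$-balanced.

**Step 5: The error.** Let $\phi=\sum_{j\in J_{K/4}}(-1)^{j+1}x_j$, so that $\|\phi\|_\infty\le1$. The signs in this sum cancel, which gives $\langle\phi,\hat p_i\rangle=\langle\phi,\mathbf 1\rangle=0$.

At least $N/2-b$ unsplit points lie in the layers of $J_{K/4}$, and each contributes $1$ to $\langle\phi,\sigma\rangle$. The other unsplit points contribute $0$, and each split point contributes at least $-1$. Hence
$$
\langle\phi,p^\circ\rangle=\frac{\delta\langle\phi,\sigma\rangle}{2N}\ge\delta\Big(\frac14-\frac bN\Big)\ge0.24\,\delta .
$$
With (9), this gives $\|\hat p_i-p^*\|_1\ge0.18\,\delta$ for every $i$, which proves (3). ∎

### A.4 Proof of Lemma 3

Let $\Delta_t=\eta_t-\eta_{t-1}$, $V_t=\langle q_{t-1},\Delta_t^2\rangle$ and $h_t=H^2(q_t,q_{t-1})$. Let $V$ and $h$ be the sums of $V_t$ and $h_t$ over $1\le t\le k$. Note that $\gamma R\le1$ and $\|\Delta_t\|_\infty\le R$.

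**Step 1:** The vector $\eta_0=0$ maximizes $\Psi_0(\eta)=-\frac\gamma2\langle q_0,\eta^2\rangle$. Comparing $\eta_{t-1}$ with the midpoint of $\eta_{t-1}$ and $\eta_t$ gives
$$
\Psi_{t-1}(\eta_t)\le\Psi_{t-1}(\eta_{t-1})+2\xi-\frac\gamma4V_t .
$$
Since $-f_i(\eta_t)\le\mathcal W_i(p)-\langle\eta_t,p\rangle$, we also have
$$
\Psi_t(\eta_t)-\Psi_{t-1}(\eta_t)\le\mathcal W_i(p)+I_t,\qquad I_t:=\langle\eta_t,q_t-p\rangle-\frac\gamma2\langle\eta_t^2,q_t-q_{t-1}\rangle .
$$
By Lemma 1(d), $\Psi_k(\eta_k)\ge k\mathcal W_i(\bar q)-k\xi-\gamma R^2/2-\xi$. Summing over $t$ yields
$$
k\big(\mathcal W_i(\bar q)-\mathcal W_i(p)\big)\le\sum_tI_t-\frac\gamma4V+\frac{\gamma R^2}2+4k\xi. \tag{11}
$$

**Step 2:** Let $\Theta_t=\langle\Delta_t-\frac\gamma2\eta_{t-1}^2,\,q_t-p\rangle$, so that $\Theta_0=0$. The definition of $g_t$ gives the identity
$$
I_t=\langle g_t,q_t-p\rangle+\Theta_t-\Theta_{t-1}-\Big\langle\Delta_{t-1}+\frac\gamma2(\eta_t^2-\eta_{t-2}^2),\ q_t-q_{t-1}\Big\rangle. \tag{12}
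$$
Since $\gamma R\le1$, the last term has absolute value at most $\langle2|\Delta_{t-1}|+|\Delta_t|,\,|q_t-q_{t-1}|\rangle$.

Put $s_t=|\sqrt{q_t}-\sqrt{q_{t-1}}|$. Then $|q_t-q_{t-1}|\le s_t(2\sqrt{q_{t-1}}+s_t)$, and $\sqrt{q_{t-1}}\le\sqrt{q_{t-2}}+s_{t-1}$ for $t\ge2$. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\langle|\Delta_t|,|q_t-q_{t-1}|\rangle&\le2\sqrt{V_th_t}+Rh_t,\\
\langle|\Delta_{t-1}|,|q_t-q_{t-1}|\rangle&\le2\sqrt{V_{t-1}h_t}+R(h_{t-1}+2h_t)\qquad(t\ge2).
\end{aligned}
$$
As $\Delta_0=0$, the last terms of (12) sum to at most
$$
6\sqrt{Vh}+7Rh\le\frac\gamma4V+\frac{43}\gamma h\le\frac\gamma4V+\alpha\sum_t\mathrm{KL}(q_t|q_{t-1}).
$$

**Step 3:** The boundary term satisfies
$$
\Theta_k\le\frac{3R}2\|q_k-p\|_1\le\alpha\mathrm{KL}(p|q_k)+\frac{9R^2}{8\alpha}.
$$
Substitute these bounds into (11) and use $\frac{43}2+\frac98\le23$. ∎

### A.5 Proof of Theorem 2

We use $R\le\Lambda$ and $S\le2\Lambda$ throughout.

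**Step 1: Timing.** If $k_i\ge2$, a slot of node $i$ lasts $T/(4Sk_i)\ge2d_{oi}$. Each reply therefore arrives by the start of its channel's next slot. If $k_i=1$, no reply is needed. The final reply $\eta_{k_i}$ is used only in the analysis.

We have $1/k_i\le\min\{1,16S(d_{oi}/T+\kappa)\}$. By the choice of the root, $\frac1m\sum_i\min\{d_{oi}/T,1\}\le\kappa$. Hence
$$
\frac1m\sum_i\frac1{k_i}\le\tilde\kappa:=32S\kappa .
$$

**Step 2: One stage.** At every moment, $\sum_i(g^i+\alpha\log(p/q^i))$ is a multiple of $\mathbf 1$. Its inner product with $p-p^*$ vanishes, that is,
$$
\sum_i\Big[\langle g^i,p-p^*\rangle+\alpha\mathrm{KL}(p|q^i)+\alpha\mathrm{KL}(p^*|p)-\alpha\mathrm{KL}(p^*|q^i)\Big]=0 .
$$
Average this identity over the stage. The $i$-th bracket is convex in $p$, so its average over a slot of node $i$ is at least its value at $p=q_t$. Along a channel, the last two terms then telescope. By Lemma 3, the values for one channel sum to at least
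$$
k_i\big(\mathcal W_i(\bar q)-\mathcal W_i(p^*)\big)-\alpha\mathrm{KL}(p^*|q_0)-\frac{23R^2}\alpha-4k_i\xi .
$$
Each slot has weight $1/(2k_i)$. For every node, the new $\hat p$ is the mean of the two vectors $\bar q$ of its channels. By convexity of $\mathcal W_i$,
$$
F(\hat p)-F(p^*)\le\tilde\kappa\Big(\alpha\mathrm{KL}(p^*|q_0)+\frac{23R^2}\alpha\Big)+4\xi. \tag{13}
$$

**Step 3: All stages.** Let $\epsilon_s$ be the left side of (13) after stage $s$. Since $q_0\ge\xi/n$, we always have $\mathrm{KL}(p^*|q_0)\le\Lambda$.

If $\alpha=43R$, then (13) gives $\epsilon_S=O(\Lambda^3\kappa)$. In this case $\beta=O(\Lambda^3\kappa)$ by the definition of $\alpha$, so $\epsilon_S=O(\Lambda^6\kappa^2/\beta)$.

Otherwise $\alpha=\beta/(2\Lambda\tilde\kappa)$. We use the inequality
$$
\mathrm{KL}(p|q)\le\big(2+\log\|p/q\|_\infty\big)H^2(p,q)
$$
of Birgé and Massart [1998]. It follows coordinatewise from $u\log u-u+1\le(2+\max\{\log u,0\})(\sqrt u-1)^2$. With the convexity of $H^2$ and Lemma 1(a), it shows that in stage $s\ge2$,
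$$
\mathrm{KL}(p^*|q_0)\le\Lambda\,(\epsilon_{s-1}/\beta+2\xi).
$$
This also holds for $s=1$ if we set $\epsilon_0=\beta$. Thus (13) becomes
$$
\epsilon_s\le\frac{\epsilon_{s-1}}2+\frac{46R^2\Lambda\tilde\kappa^2}\beta+5\xi .
$$
Since $2^{-S}\le\xi=\kappa^2$, we obtain $\epsilon_S=O(\Lambda^5\kappa^2/\beta)$.

In both cases, Lemma 1(a) gives $\|\hat p-p^*\|_1=O(\Lambda^3\kappa/\beta)$. By Markov's inequality, at most a fraction $2\kappa$ of the nodes lie farther than $T/2$ from the root. They add at most $4\kappa$ to the average error. There are no such nodes if $T\ge2D$.

**Step 4: Oracle calls.** The Hessian of $f_i$ is $1/\beta$ times an average of matrices $\operatorname{diag}(\pi)-\pi\pi^\top$ with $\pi\in S_1(n)$. Hence $\langle v,\nabla^2f_i\,v\rangle\le\|v\|_\infty^2/\beta$.

We solve (4) by the composite conditional gradient method [Bach, 2015], starting from $0$. In iteration $j=0,1,\dots$, linearize $f_i$ at the current point, maximize the resulting separable function over the box, and move toward the maximizer with step $a_j=2/(j+2)$. The optimality gaps satisfy
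$$
E_{j+1}\le(1-a_j)E_j+\frac{a_j^2\,tR^2}{2\beta}.
$$
By induction, $E_j\le2tR^2/(\beta(j+2))$ for $j\ge1$. One reply therefore needs $O(k_iR^2/(\beta\xi))$ calls.

Node $i$ sends at most $2Sk_i$ replies, and $k_i\le1/\kappa$. This gives $Q_0=O(\Lambda^3/(\beta\kappa^4))$. Finally, the algorithm is deterministic, starts from constant vectors, and treats all coordinates alike, so it is also symmetric. ∎
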